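# RECOVERING RANDOM KV CACHES FROM ALMOST LINEARLY MANY SAVED ATTENTION OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many saved attention outputs are needed to audit every later retention decision? For random caches, we show that the answer is almost linear in the number of rows. Consider one head with $n$ rows of width $d$, where $d\le n\le d^{O(1)}$. The Keys are nearly orthogonal and well spread, the logits have constant variance, and the Values and queries are independent Gaussians. Fix any $\gamma>0$, and save $n^{1+\gamma}$ outputs rounded to an inverse-polynomial error $\epsilon\le n^{-1-\gamma}$. With high probability, we recover all Keys and Values to total error $n^{1+o(1)}\epsilon$, up to row order and a common Key shift. No masked call, chosen query or saved normalizer is needed. Decoding takes time $n^{O(d)}$ from the records alone. For Gaussian Keys, it takes polynomial time if their sign bits are retained. The exponents of the record count and the error are optimal as $\gamma\to0$. For exact records, we find the threshold for almost every cache and query sequence. At equal widths $d<n$, $2n$ outputs determine the cache up to the same symmetries, while $2n-2$ leave almost every later output undetermined under every mask.

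## 1 INTRODUCTION

A decoder that releases its Key–Value (KV) cache loses the reference against which an eviction should be judged. Anonymous (2027) proposed saving some attention outputs first, and asked which later retention decisions those records settle. That work counts the masked calls needed to recover all group unions at one fixed query. For other queries, it uses the records to narrow the interval supplied by a codec. It does not determine how far the interval can shrink as records accumulate. In its experiments, the gains need finely quantized Keys and are not certified with 8-bit Keys.

For example, suppose the owner keeps only the signs of the Keys and discards the Values. It also keeps the outputs of ordinary attention calls. Each output averages all $n$ rows and hides its normalizer. Almost nothing about an individual row is visible in any one record. On the other hand, a record contains $d$ numbers and the cache contains $2nd$, so counting leaves room for recovery from about $2n$ records. We ask: *do roughly $n$ ordinary outputs determine the entire cache, and can it be recovered stably and efficiently?*

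We answer this in two settings. For exact records and generic caches, Theorem 1 locates a sharp threshold. Below it, almost no later output is determined. One record above it, the whole cache is determined.

Our main result, Theorem 3, treats finite precision. It assumes nearly orthogonal Keys, Gaussian Values and queries, and a length polynomial in the width. It recovers the cache from $n^{1+\gamma}$ records with nearly optimal noise amplification, starting from no estimate at all. A weak hint about each Key, such as its sign pattern, makes the decoder run in polynomial time. One reconstruction then serves every later query and retention proposal.

## 2 RELATED WORK

KV certificates bound errors using retained information about the rows (Calver, 2026; Wei et al., 2026) or saved outputs (Anonymous, 2027). Attention Matching fits a shorter cache to outputs at reference queries (Zweiger et al., 2026). Here the goal is to recover the original rows. Identification from the *entire* input–output function is known for softmax-gated mixtures (Nguyen et al., 2024), and for a cache whose numerator and normalizer are both available (Jenkinson Alvarez, 2026). Bhattamishra et al. (2026) recover attention weight matrices from chosen token sequences. In that problem, the learner supplies the rows.

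An analytic model with $P$ parameters is identified by $2P+1$ generic exact samples (Sontag, 2002). Sarangi et al. (2026) prove this for neural networks, including attention. Grohs & Trödler (2026) add stability for tanh networks, with constants obtained by compactness. These results cover all parameter pairs, whereas ours concern typical sources. For a cache, the general count is about $4nd$ records.

A cache also resembles a two-layer network with $n$ hidden units. Hermite moments learn such networks from polynomially many samples (Janzamin et al., 2015; Awasthi et al., 2021). Fornasier et al. (2022) use $O(dn^2\log^2n)$ chosen queries for scalar networks with $d<n<d^2$. Polynomial-time results for vector outputs assume at least as many outputs as hidden units (Bakshi et al., 2019; Ge et al., 2019). We know of no earlier recovery guarantee from almost $n$ passive samples when $n\gg d$.

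We borrow Hermite test functions from this literature. We also use fresh samples in each round (Jain et al., 2013), residual correction and cross-fitting (Chernozhukov et al., 2018), and medians of means (Lugosi & Mendelson, 2019). Sign sketches of Keys appear in Zandieh et al. (2024). Two steps are specific to our problem. An incorrect normalizer acts almost as a common Key shift. Using fresh *Value columns* in each round prevents the errors of different rows from adding coherently.

## 3 BACKGROUND AND THE RECOVERY TASK

The old cache is $X=(K,V)$, with rows $k_i\in\mathbb R^{d_k}$ and $v_i\in\mathbb R^{d_v}$ for $i\in I=\{1,\dots,n\}$. We absorb the factor $d_k^{-1/2}$ into the Keys. For a mask $S\subseteq I$ and a set $B$ of known live rows,

$$y_S(q;X)=\sum_{i\in S\cup B}\alpha_i(q)v_i,\qquad \alpha_i(q)=\frac{e^{q^\top k_i}}{Z(q)},\qquad Z(q)=\sum_{i\in S\cup B}e^{q^\top k_i}.\tag{1}$$

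Record $e\in\{1,\dots,N\}$ stores a query $q_e$ and an approximation $\widehat y_e$ to the intact output $y_I(q_e;X)$. A record is *prefix-only* if $B=\varnothing$. Intact records cannot reveal the order of the old rows. Prefix-only records also cannot reveal a common shift of the Keys.

A later retention proposal produces an output $\widetilde y$ at a query $q$. The audit asks whether $\|\widetilde y-y_I(q;X)\|\le\tau$. Vector norms are Euclidean. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

## 4 EXACT RECOVERY FROM GENERIC QUERIES

We consider two interfaces. In the prefix-only case, assume $n\ge2$ and put $m=n-1$. In the *live* case, record $e$ also sees a nonempty set $B_e$ of known rows, as in causal decoding. There, assume $n\ge d_v$ and put $m=n$. Define

$$\kappa=\min\{d_v,m\},\qquad N_0=n+\lceil md_k/\kappa\rceil .$$

**Theorem 1 (Exact record threshold).** *Let the records be exact, and identify prefix-only caches that differ by a common Key shift. For Lebesgue-almost every choice of old rows, live rows and recorded queries, the following hold.*

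*(a) If $N>N_0$, the records determine $X$ among all $n$-row caches, up to row order.*

*(b) If $N=N_0$, they determine $X$ within a neighborhood of $X$.*

*(c) If $N<N_0$, then for every nonempty $S\subseteq I$ and almost every later query $q$, every neighborhood of $X$ contains a cache with the same records and a different $y_S(q)$.*

For $d_k=d_v<n$, the threshold $N_0$ is $2n-1$ for prefix-only records and $2n$ for live records. By (c), no codec cell with $X$ in its interior can lower it.

In the prefix-only case, hold $k_n$ fixed. In both cases there are then $D=nd_v+md_k$ unknowns. The differential of record $e$ is

$$\dot y_e=\sum_i\alpha_i(q_e)\big[\dot v_i+(v_i-y_e)\,q_e^\top\dot k_i\big],\tag{2}$$

where the variations of fixed coordinates are zero. Although the weights depend on the queries, we may choose them independently when computing the generic rank.

**Lemma 2 (Free weights).** *Suppose all Keys are linearly independent over $\mathbb Q$. A real polynomial in the variables $(q_e,w_{ei})$ that vanishes identically after substituting $w_{ei}=e^{q_e^\top k_i}$ is the zero polynomial.*

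*Proof.* The monomial $\prod w_{ei}^{a_{ei}}$ becomes an exponential with frequency $(\sum_ia_{ei}k_i)_e$. Distinct monomials have distinct frequencies. Exponentials with distinct frequencies are linearly independent over the polynomials. □

After multiplication by $Z(q_e)^2$, the entries of (2) are such polynomials. A minor that is nonzero for some freely chosen weights is therefore nonzero at almost all actual queries. Appendix A chooses suitable weights and completes the proof.

## 5 STABLE RECOVERY FROM FINITE-PRECISION RECORDS

Fix constants $\sigma>0$, $A\ge2$ and $\gamma\in(0,1)$. Let $d_k=d_v=d$ with $n^{1/A}\le d\le n$, and put $\mu=n^{-1/A}$. *With high probability* means with probability $1-o(1)$ as $n\to\infty$. Records are prefix-only, and we write $y(q)=y_I(q;X)$. We make three assumptions.

**(K)** The Keys are deterministic and satisfy
$$\sum_ik_i=0,\qquad |k_i^\top k_j-\sigma^2\mathbf 1\{i=j\}|\le\mu,\qquad \|K\|_2^2\le An/d .$$

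**(G)** The Values $v_i\sim N(0,I_d/d)$ and queries $q_e\sim N(0,I_d)$ are all independent.

**(E)** Each stored output coordinate is a function of its exact value and of randomness independent of the Values and queries. With high probability, $\|\widehat y_e-y(q_e)\|\le\epsilon$ for every $e$, where $n^{-A}\le\epsilon\le n^{-1-\gamma}$.

Centering the Keys does not change the records. Assumption (E) covers independent additive noise and coordinatewise rounding to $O(\log n)$ bits.

A codec may also supply *pointers*. These are fixed unit vectors $u_1,\dots,u_n$ with

$$u_i^\top k_i\ge1/A,\qquad |u_i^\top k_j|\le\mu,\quad |u_i^\top u_j|\le\mu\quad(i\ne j).\tag{3}$$

**Theorem 3 (Stable recovery).** *Assume (K), (G) and (E), and let $N=\lceil n^{1+\gamma}\rceil$.*

*(a) Given the records and pointers, a polynomial-time decoder returns $\widehat X$ such that, with high probability,*
$$\|\widehat K-K\|_F+\|\widehat V-V\|_F\le n^{1+o(1)}\epsilon .$$

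*(b) Given only the records, a decoder running in time $n^{O(d)}$ achieves the same bound up to row order.*

For example, draw the Keys independently from $N(0,\sigma^2I_d/d)$ with $d\le n\le d^{O(1)}$. Keep $u_i=\operatorname{sign}(k_i)/\sqrt d$, and then center the Keys. With high probability, centering moves each Key by $O(n^{-1/2})$, all cross inner products are $O(\sqrt{\log n/d})$, and $u_i^\top k_i\to\sigma\sqrt{2/\pi}$. Standard Gaussian norm bounds give the rest of (K). Thus (K) and (3) hold for a large enough $A$. The signs of any fixed positive fraction of the coordinates also suffice.

Below, $C$ and $c$ are positive constants depending only on $\sigma,A,\gamma$. We write $a\lesssim b$ for $a\le n^{o(1)}b$, uniformly over the admissible inputs. Function norms and expectations refer to $q\sim N(0,I_d)$ unless stated otherwise.

### 5.1 THE DECODER

Let $\mathcal K$ be the convex set of matrices $K'$ satisfying

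$$\sum_ik_i'=0,\quad \|k_i'\|\le2\sigma,\quad \|K'\|_2^2\le An/d,\quad u_i^\top k_i'\ge1/A,\quad |u_i^\top k_j'|\le\mu\ \ (i\ne j).$$

It contains $K$ for large $n$. Let $\ell$ be the least multiple of four with $\ell\ge2A(A+5)$. Using the probabilists' Hermite polynomial, define

$$\psi_i(q)=\mathrm{He}_\ell(u_i^\top q),\qquad \chi_i(q)=q\,\psi_i(q)-\nabla\psi_i(q).$$

Gaussian integration by parts gives

$$\mathbb E[\psi_ie^{q^\top k}]=e^{\|k\|^2/2}(u_i^\top k)^\ell,\qquad \mathbb E[\chi_ie^{q^\top k}]=k\,\mathbb E[\psi_ie^{q^\top k}].\tag{4}$$

The first test isolates row $i$. The ratio of the two tests reveals its Key.

A round improves an estimate $\widehat K\in\mathcal K$. It uses a *block* of $p\ge cd$ unused Value columns and three batches of $M\ge cN$ unused records. Within a round, $V$, $y$ and $\widehat y_e$ refer to this block, rescaled by $\sqrt{d/p}$. Thus $V$ has independent $N(0,1/p)$ entries, and record errors are at most $C\epsilon$. Put

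$$\widehat\phi_i(q)=e^{q^\top\widehat k_i},\qquad \widehat Z=\sum_i\widehat\phi_i,\qquad \widehat f_e=\widehat Z(q_e)\,\widehat y_e .$$

Let $\operatorname{avg}_j$ denote the average over batch $j$. The constants $C_1,c_1$ are chosen in Appendix B.3.

1. Choose $\widehat V$ to minimize $\operatorname{avg}_1\|\widehat f_e-\widehat V^\top\widehat\phi(q_e)\|^2$. Set $\widehat r_e=\widehat f_e-\widehat V^\top\widehat\phi(q_e)$.
2. Compute $m_i=\mathbb E[\psi_i\widehat V^\top\widehat\phi]+\operatorname{avg}_2\psi_i(q_e)\widehat r_e$. Project the matrix with these rows onto $\{a:\max_i\|a_i\|\le C_1,\ \|a\|_2^2\le C_1n/d\}$. Call the resulting rows $a_i$.
3. Compute $b_i=\mathbb E[\chi_i\,a_i^\top\widehat V^\top\widehat\phi]+\operatorname{avg}_3\chi_i(q_e)\,a_i^\top\widehat r_e$.
4. Let $\widehat K^+$ be the projection onto $\mathcal K$ of the matrix with rows $b_i/\max\{\|a_i\|^2,c_1\}$.

Projections use the Frobenius norm. The expectations have closed forms by (4). Step 3 estimates $nd$ numbers from almost $n$ records. This is possible because the bound $\|a\|_2^2\le C_1n/d$ cancels the factor $d$ in $\|\chi_i\|^2$.

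### 5.2 THE HIDDEN NORMALIZER

The decoder multiplies each record by $\widehat Z$ instead of the unknown $Z$. The resulting error can be as large as the error it is trying to remove. However, most of it is a common rescaling and Key shift. Step 4 removes both.

**Lemma 4 (Normalizer error).** *Let $K,\widehat K\in\mathcal K$ and $\Delta=\|\widehat K-K\|_F$. Put $g=\widehat Z\alpha$, where $\alpha$ is the vector of true weights. There are $|\lambda|\le C$ and $\|w\|\le C/\sqrt d$ such that $\widetilde\phi_i=e^{\lambda+q^\top(k_i+w)}$ satisfies*

$$\|g-\widehat\phi\|_{L^2}\lesssim\Delta,\qquad \|g-\widetilde\phi\|_{L^2}\lesssim\Delta/\sqrt d.\tag{5}$$

Appendix B proves this lemma and derives Theorem 3(a). Appendix C finds pointers from the records, which gives part (b).

### 5.3 FROM RECOVERY TO RETENTION DECISIONS

Let $R$ be the error bound in Theorem 3. Live Keys must be shifted by the mean subtracted from the old Keys, so the owner retains that one vector. Let $L$ bound the norms of the reconstructed and live Values. For every later query, mask and set of live rows,

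$$\|y_S(q;\widehat X)-y_S(q;X)\|\le R\,(1+L\|q\|).\tag{6}$$

Indeed, replacing the Values changes the output by at most $R$. Along the segment between the two Key matrices, the derivative of the output is a covariance between the Values and logit changes bounded by $R\|q\|$.

Inequality (6) holds simultaneously for all tasks, including those selected after recording. It resolves every proposal whose loss differs from $\tau$ by more than $2R(1+L\|q\|)$. The audit needs only $S=I$, so the unknown row order in part (b) does not affect it.

This is a high-probability guarantee for the true source. It is not an enclosure of every compatible cache. An owner who needs a deterministic certificate can run the decoder before release and store the verified radius.

## 6 RECORD COUNT, NOISE AND STORAGE

**Proposition 5 (Lower bounds).** *Assume (K) and (G), and reveal $K$ to the decoder. With $N\le n/2$ exact records, every decoder has $\|\widehat V-V\|_F\ge\sqrt n/2$ with high probability. With $N=\lceil n^{1+\gamma}\rceil$, there are errors satisfying (E) for which every decoder has error at least $n^{1-\gamma/2-o(1)}\epsilon$ with high probability.*

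*Proof.* The exact records are $\Omega V$, where $\Omega_{ei}=\alpha_i(q_e)$. If $N\le n/2$, they leave at least $nd/2$ independent Gaussian coordinates of variance $1/d$ unobserved.

For the second claim, add independent $N(0,\epsilon^2/(2d))$ noise to each coordinate. Each Value column then has a Gaussian posterior with precision $d(I_n+2\Omega^\top\Omega/\epsilon^2)$. Centering and Jensen's inequality give $Z\ge n$, so $\mathbb E\|\Omega\|_F^2\le CN/n$. With high probability, half the eigenvalues of $\Omega^\top\Omega$ are therefore $\lesssim n^{\gamma-1}$. At least $nd/2$ posterior coordinates have variance at least $n^{1-\gamma-o(1)}\epsilon^2/d$.

A ball has the largest Gaussian measure when centered at the mean. Chi-square concentration now gives both claims. □

Errors that depend on the whole cache can be handled at a polynomial cost. Suppose they are arbitrary, with norm at most $\epsilon_0$. As in the Gaussian mechanism of differential privacy, add independent $N(0,s^2)$ noise to every coordinate, with $s=\epsilon_0\sqrt N\log n$. The result is within total variation $1/\log n$ of the exact outputs plus this noise. Theorem 3 then applies with $\epsilon=s\sqrt{2d}$, provided this lies in the range of (E).

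Neither theorem saves storage. The records in Theorem 3 contain more numbers than the cache. Theorem 1 shows that exact determination from generic records needs at least as many stored coordinates as there are unknowns.

## 7 CONCLUSION AND FUTURE WORK

For generic caches of equal widths $d<n$, about two exact outputs per row determine the cache. In the Gaussian model, almost linearly many rounded outputs recover it stably, and Key signs make the recovery efficient. In these settings, deleting a cache while keeping enough of its outputs does not erase its contents.

Theorem 3 is asymptotic and concerns diffuse attention. It does not cover attention sinks, Values correlated with Keys, or the query distribution of a trained model. We report no experiments. It remains open whether polynomial time is possible at this record count without pointers, and whether $O(n)$ noisy records suffice.

## A PROOF OF THE EXACT RECORD THRESHOLD

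For almost every cache, the Keys are rationally independent and any at most $d_v+1$ Values are affinely independent. Assume both, including the live rows.

### A.1 GENERIC RANK AND LOCAL RECOVERY

By Lemma 2, we may choose the weights in (2) freely. A record with all its weight on row $i$ reads $\dot v_i$. Use $n$ such records.

For the remaining records, list $1,\dots,m$ cyclically and cut the list into consecutive sets $S_1,S_2,\dots$ of size $\kappa$. The $j$th record puts equal weights on $S_j$ and on one row whose Key is fixed. This extra row is row $n$ in the prefix-only case and a live row otherwise.

The output $y$ is then the barycenter of $\kappa+1$ affinely independent points. Hence the vectors $v_i-y$, $i\in S_j$, are linearly independent. On $\dot V=0$, this record reads $q^\top\dot k_i$ separately for each $i\in S_j$.

Among $J$ such records, each index occurs $\lfloor J\kappa/m\rfloor$ or $\lceil J\kappa/m\rceil$ times. With queries in general position, their rank on $\dot V=0$ is

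$$\min\{J\kappa,\ md_k\}.\tag{7}$$

Taking $J=N_0-n$ gives total rank $D$. The record map is thus an immersion at almost every input. This proves (b).

### A.2 GLOBAL RECOVERY

Fix generic known coordinates and the first $N_0$ queries. Let $F$ be the record map on $\mathbb R^D$. Let $\mathcal E$ be the null set where its differential is not injective, or where two rows share a Key or a Value.

Since $F$ is locally Lipschitz, $F(\mathcal E)$ has zero $D$-dimensional Hausdorff measure. Outside $\mathcal E$, the map is locally bi-Lipschitz. Therefore $F^{-1}(F(\mathcal E))$ is null. For almost every $X$, the entire fiber through $X$ avoids $\mathcal E$. This fiber is discrete and hence countable.

For each cache in the fiber, its output difference from $X$ on the next call is analytic in the query. Almost every next query thus excludes all caches whose output function differs from that of $X$. It remains to compare two equally long lists, each with distinct Keys and distinct Values, that have the same output function.

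Choose an open set of directions $z$ on which the scores in both lists have a fixed strict order. Sort each list by decreasing score and shift its first Key to zero. Since $y(tz)\to v_1$ as $t\to\infty$, the first rows agree. Suppose the first $j$ rows agree, and let $y^{(j)}$ be their output. Then

$$y(tz)-y^{(j)}(tz)=\sum_{i>j}\alpha_i(tz)\big(v_i-y^{(j)}(tz)\big)=e^{tz^\top k_{j+1}}\big(v_{j+1}-v_1+o(1)\big).$$

As $v_{j+1}\ne v_1$, this determines $v_{j+1}$ and $z^\top k_{j+1}$. Varying $z$ determines $k_{j+1}$. By induction, the lists agree up to order and a Key shift. A live row is identified by its Value and forces the shift to be zero. This proves (a).

### A.3 AMBIGUITY BELOW THE THRESHOLD

We first find a kernel vector of (2) with $\dot V\ne0$. If $N<n$, take $\dot K=0$ and count equations.

Let $n\le N<N_0$. The rank is at most $nd_v+(N-n)\kappa$. This is immediate if $\kappa=d_v$. Otherwise the records are prefix-only and $\kappa=n-1$. The outputs then lie in an affine space of dimension $n-1$. Such a tuple is specified by $n$ of its points and $n-1$ affine coordinates for each other point, which gives the bound.

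The kernel therefore has dimension at least $md_k-(N-n)\kappa>0$. By (7) with $J=N$, its intersection with $\dot V=0$ has dimension at most $\max\{0,md_k-N\kappa\}$. This is strictly smaller, so the required vector exists.

For a given $i$, the existence of a kernel vector with $\dot v_i\ne0$ is a comparison between the ranks of two analytic matrices. It thus holds almost everywhere or fails almost everywhere. It does not depend on which Key is held fixed. By symmetry of the old rows, it holds for every $i$.

At a generic point the rank is locally constant. Each kernel vector is then tangent to a curve of caches with identical records. Choose $i\in S$ and such a vector with $\dot v_i\ne0$. With all weight on row $i$, formula (2) for the later call equals $\dot v_i$. By Lemma 2, the actual derivative of $y_S(q)$ along the curve is nonzero for almost every $q$. This proves (c). □

## B PROOF OF STABLE RECOVERY WITH POINTERS

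### B.1 STANDARD BOUNDS AND A SAMPLING LEMMA

We use the following facts.

- **Gaussian Poincaré inequality** (Pisier, 1986). For smooth vector-valued $F$ and $b\in\{2,4\}$, $\|F-\mathbb EF\|_{L^b}\le C\big\|\|\nabla F\|_F\big\|_{L^b}$.
- **Matrix Bernstein inequality** (Tropp, 2015). Let $Y_1,\dots,Y_M$ be i.i.d. positive semidefinite $D\times D$ matrices with $\|Y_e\|_2\le L$ and $\|\mathbb EY_e\|_2\le C$. The expected operator-norm deviation of their average is $O(\sqrt x+x)$, where $x=L\log(2D)/M$.
- **Gaussian matrix bounds** (Vershynin, 2018). For a block $V$ and a fixed matrix $P$, $\mathbb E_V\|PV\|_2\le\|P\|_F/\sqrt p+\|P\|_2$. With high probability,

$$\|V\|_2^2\le Cn/d,\qquad \max_i\big|\|v_i\|-1\big|\le d^{-1/3}.\tag{8}$$

Call a quantity *negligible* if it is $n^{-\omega(1)}$. Fix polynomially many vectors $z$ of norm at most $C$. Outside an event of negligible probability, $\|q\|^2\le2d$ and all $|q^\top z|\le(\log n)^{2/3}$. On this event, $e^{q^\top z}\lesssim1$, $|\psi_i|\lesssim1$ and $\|\chi_i\|^2\lesssim d$. Every fixed moment of $\max_ze^{q^\top z}$ is also $\lesssim1$.

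By Markov's inequality, a nonnegative variable with mean $\lesssim b$ is $\lesssim b$ with high probability. We use this only a constant number of times.

**Lemma 6 (Sampling).** *Let $\Xi(q)$ be a matrix of polynomial size with $\mathbb E\,\Xi^\top\Xi\preceq CI$ and $\mathbb E\|\Xi\|_2^4\le n^C$. Suppose $\|\Xi\|_2^2\lesssim n$ outside an event of negligible probability. Fix $r\in L^2$. With high probability over a fresh batch,*

$$\|\operatorname{avg}\Xi(q_e)^\top\Xi(q_e)-\mathbb E\,\Xi^\top\Xi\|_2=o(1),$$

*and, simultaneously for all vectors $\zeta_e$,*

$$\big\|\operatorname{avg}\Xi(q_e)^\top(r(q_e)+\zeta_e)-\mathbb E\,\Xi^\top r\big\|\lesssim n^{-\gamma/2}\|r\|_{L^2}+\max_e\|\zeta_e\|.$$

*Proof.* Set $\Xi$ to zero on the exceptional event. With high probability, no sample changes. By Hölder's inequality, $\mathbb E\,\Xi^\top\Xi$ changes negligibly, and $\mathbb E\,\Xi^\top r$ changes by a negligible multiple of $\|r\|_{L^2}$. Matrix Bernstein gives the first claim, because $n/M\le Cn^{-\gamma}$. The average of $\Xi^\top r$ has total variance $\lesssim(n/M)\|r\|_{L^2}^2$. The first claim and Cauchy–Schwarz bound the remaining term by $C\max_e\|\zeta_e\|$. □

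### B.2 PROOF OF LEMMA 4

Put $\Gamma=\widehat K-K$ and $K_t=K+t\Gamma\in\mathcal K$ for $0\le t\le1$. Let $Z_t$ and $\alpha_t$ be the normalizer and weight vector of $K_t$. Define

$$W(q)=\max_i\max\{e^{q^\top k_i},e^{q^\top\widehat k_i}\}.$$

Centering gives $n\le Z_t\le nW$, so every weight is at most $W/n$. Hence $H_t=\operatorname{diag}(\alpha_t)-\alpha_t\alpha_t^\top$ satisfies $0\preceq H_t\preceq(W/n)I$. With dots denoting derivatives in $t$,

$$\|\dot\alpha_t\|=\|H_t\Gamma q\|\le W\|\Gamma q\|/n .$$

It follows that $\|g-\widehat\phi\|=\widehat Z\|\alpha_0-\alpha_1\|\le W^2\|\Gamma q\|$. Every fixed $L^b$ norm of $\|\Gamma q\|$ is $O(\Delta)$. Hölder's inequality gives the first bound in (5).

For the second bound, let $h=\log(\widehat Z/Z)$. We have $\nabla^2\log Z_t=K_t^\top H_tK_t$, whose derivative in $t$ is

$$\Gamma^\top H_tK_t+K_t^\top H_t\Gamma+K_t^\top\big(\operatorname{diag}(\dot\alpha_t)-\dot\alpha_t\alpha_t^\top-\alpha_t\dot\alpha_t^\top\big)K_t .$$

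The rows of $K_t$ and the vector $K_t^\top\alpha_t$ have norm at most $2\sigma$. The displayed matrix therefore has Frobenius norm at most $\|K_t\|_2(2W\Delta/n+6\sigma\|\dot\alpha_t\|)$. Integrating in $t$ gives

$$\|\nabla^2h\|_F\le CW(\Delta+\|\Gamma q\|)/\sqrt{nd}.$$

Set $\lambda=\mathbb Eh$, $w=\mathbb E\nabla h$ and $\theta=h-\lambda-w^\top q$. Both $\theta$ and $\nabla\theta$ have mean zero. Applying the Poincaré inequality twice yields $\|\theta\|_{L^4}\lesssim\Delta/\sqrt{nd}$.

Jensen's inequality gives $0\le\mathbb E\log(Z_t/n)\le2\sigma^2$, so $|\lambda|\le C$. Each entry of $\mathbb E\alpha_t$ lies in $[0,C/n]$. Thus $w=\widehat K^\top\mathbb E\alpha_1-K^\top\mathbb E\alpha_0$ has norm at most $C/\sqrt d$.

Finally, $g_i=e^he^{q^\top k_i}$ and $\widetilde\phi_i=e^{h-\theta}e^{q^\top k_i}$. Since $e^h\le W$,

$$\|g-\widetilde\phi\|\le|\theta|\,\max\{W,e^{\lambda+w^\top q}\}\,\sqrt n\,W .$$

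Hölder's inequality completes the proof. □

### B.3 ONE ROUND

Put $\beta=\tfrac12\min\{\gamma,1/A\}$, and define

$$\eta=\Delta+n\epsilon,\qquad \eta_+=n^{-\beta}\Delta+n\epsilon .$$

We show that, with high probability,

$$\|\widehat V-V\|_F\lesssim\eta,\qquad \|\widehat K^+-K\|_F\lesssim\eta_+.\tag{9}$$

Condition on the noise randomness and on the previously used columns and queries. By (E), this fixes $\widehat K$. The new block and queries retain their independent Gaussian laws.

**Test functions.** With $\rho=u_i^\top u_j$, Hermite orthogonality and integration by parts give

$$\mathbb E\,\psi_i\psi_j=\ell!\,\rho^\ell,\qquad \mathbb E\,\chi_i\chi_j^\top=\ell!\,(\rho^\ell I+\ell\rho^{\ell-1}u_ju_i^\top).$$

Since $n\mu^{\ell-1}\le1$, summing the off-diagonal terms yields

$$\mathbb E\Big(\sum_ix_i\psi_i\Big)^2\le C\|x\|^2,\qquad \mathbb E\Big(\sum_iz_i^\top\chi_i\Big)^2\le C\sum_i\|z_i\|^2.\tag{10}$$

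By (4), the matrix $\mathbb E\,\psi\widehat\phi^\top$ has diagonal entries at least $A^{-\ell}$ and off-diagonal entries $O(\mu^\ell)$. Its smallest singular value is at least $c$. By (10) and duality, $\|\mathbb E\,\psi\widehat\phi^\top x\|\le C\|\widehat\phi^\top x\|_{L^2}$. Therefore

$$G:=\mathbb E\,\widehat\phi\widehat\phi^\top\succeq cI.\tag{11}$$

**The fresh block.** Let $f=\widehat Zy=V^\top g$ and $\widetilde f=V^\top\widetilde\phi$. For any function $F$ independent of $V$, we have $\mathbb E_V\|V^\top F\|_{L^2}^2=\|F\|_{L^2}^2$. Lemma 4 thus gives, with high probability,

$$\|f-V^\top\widehat\phi\|_{L^2}\lesssim\Delta,\qquad \|f-\widetilde f\|_{L^2}\lesssim\Delta/\sqrt d.\tag{12}$$

This is where unused columns are needed. An operator-norm bound would lose a factor $\sqrt{n/d}$. Since $\widehat Z\le nW$, the observations satisfy $\widehat f_e=f(q_e)+\zeta_e$ with $\max_e\|\zeta_e\|\lesssim n\epsilon$.

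**Step 1.** Apply Lemma 6 to $\Xi=(G^{-1/2}\widehat\phi)^\top$, using (11). The empirical Gram matrix of $\widehat\phi$ is at least $G/2$. On the batch, $(\widehat V-V)^\top\widehat\phi$ is an orthogonal projection of $\widehat f-V^\top\widehat\phi$. By (12), the latter has root mean square $\lesssim\eta$. Hence $\|(\widehat V-V)^\top\widehat\phi\|_{L^2}\lesssim\eta$.

With (11), this proves the first bound in (9). It also shows that $r=f-\widehat V^\top\widehat\phi$ has $\|r\|_{L^2}\lesssim\eta$. The function $r$ is independent of the queries in batches 2 and 3.

**Step 2.** Apply Lemma 6 to the map $\Xi(q):U\mapsto U^\top\psi(q)$ on $n\times p$ matrices. Its hypotheses follow from (10) and $\|\psi\|^2\lesssim n$. The matrix $(m_i)$ is therefore within Frobenius distance $\lesssim n^{-\gamma/2}\eta+n\epsilon$ of $(\mathbb E\,\psi_if)$. By (10) and (12), replacing $f$ with $\widetilde f$ costs $\lesssim\Delta/\sqrt d$. Formula (4) gives

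$$\mathbb E\,\psi_i\widetilde f=\sum_jc_{ij}v_j,\qquad c_{ij}=e^{\lambda+\|k_j+w\|^2/2}\big(u_i^\top(k_j+w)\big)^\ell .$$

Since $\|w\|\le C\sqrt\mu$, we have $c\le c_{ii}\le C$ and $|c_{ij}|\le Cn^{-A-5}$ for $i\ne j$. The off-diagonal terms contribute less than $\epsilon$ in total.

Put $a_i^*=c_{ii}v_i$. By (8), we can fix $C_1,c_1$ so that $(a_i^*)$ lies in the set of Step 2 and $\|a_i^*\|^2\ge c_1$. Projection onto a convex set is nonexpansive, so

$$\sum_i\|a_i-a_i^*\|^2\lesssim\eta_+^2.\tag{13}$$

**Step 3.** Condition also on batch 2, and define

$$\Xi(q)(z_1,\dots,z_n)=\sum_ia_i\,z_i^\top\chi_i(q).$$

Applying (10) to each output coordinate gives $\mathbb E\|\Xi z\|^2\le C\sum_i\|a_i\|^2\|z_i\|^2\le C\|z\|^2$. Outside an event of negligible probability,

$$\|\Xi\|_2^2\le\|a\|_2^2\max_i\|\chi_i\|^2\lesssim(n/d)\,d=n .$$

Lemma 6 therefore applies. As in Step 2, replace $f$ with $\widetilde f$ at cost $\lesssim\Delta/\sqrt d$. By (4), $\mathbb E[\chi_i\,a_i^\top\widetilde f]=\sum_jc_{ij}(a_i^\top v_j)(k_j+w)$. Discarding the off-diagonal terms gives

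$$\sum_i\big\|b_i-(a_i^\top a_i^*)(k_i+w)\big\|^2\lesssim\eta_+^2.\tag{14}$$

**Step 4.** Both $a_i^\top a_i^*$ and $\max\{\|a_i\|^2,c_1\}$ are within $C\|a_i-a_i^*\|$ of $\|a_i^*\|^2$. By (13) and (14), the matrix of quotients is within distance $\lesssim\eta_+$ of $K+\mathbf 1w^\top$. The matrix $\mathbf 1w^\top$ is orthogonal to all centered matrices, so the projection of $K+\mathbf 1w^\top$ onto $\mathcal K$ is $K$. Nonexpansiveness proves the second bound in (9).

### B.4 ITERATION AND RECOVERY OF ALL VALUES

Start with the projection of zero onto $\mathcal K$. Then $\Delta\le4\sigma\sqrt n$. After $T=\lceil A/\beta\rceil$ rounds, (9) gives $\Delta\lesssim n^{1/2-A}+n\epsilon\lesssim n\epsilon$.

Split the Value columns into two halves. Run these rounds on blocks from the first half. The resulting Key estimate is independent of the second half. One more application of Step 1 recovers that half to error $\lesssim n\epsilon$. Repeat from the start with fresh records and the halves exchanged. Return either Key estimate and both Value estimates.

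Only a constant number of blocks and batches are used, so $p\ge cd$ and $M\ge cN$ are available. Each round requires least squares, polynomially many arithmetic operations and exponentials, and two semidefinite projections. After replacing $A$ by $2A$ at the outset, $\mathcal K$ contains a ball of inverse-polynomial radius in the centered subspace. Feasible projections can then be computed to accuracy $n^{-A}\le\epsilon$ in polynomial time. This proves Theorem 3(a). □

## C FINDING POINTERS WITHOUT A CODEC

We use one Value block and $2M$ records. For a unit vector $u$, put

$$t_j=u^\top k_j/\sigma,\qquad \Psi_u(q)=\sum_{s\in\{\ell,\ell+1\}}\sigma^{-s}\mathrm{He}_s(u^\top q),\qquad F(u)=\sum_jt_j^\ell(1+t_j)v_j .$$

The norm of $F$ is close to two only near a Key direction. We estimate it uniformly over a net of the sphere.

For $b\in\{\ell/4,\ell/2\}$, the Gram matrix of the tensors $(k_j/\sigma)^{\otimes b}$ has norm at most $1+C\mu+Cn\mu^b\le1+C'\mu$. Testing against $u^{\otimes b}$, and using (K) once more, gives

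$$\sum_jt_j^{\ell/2}\le1+C\mu,\qquad \sum_jt_j^\ell\le1+C\mu,\qquad \sum_jt_j^2\le Cn/d,\qquad |t_j|\le1+C\mu.\tag{15}$$

### C.1 THE MEAN RESPONSE

On the event (8), we claim that, uniformly in $u$,

$$\|n\,\mathbb E[\Psi_uy]-F(u)\|\lesssim\sqrt\mu.\tag{16}$$

By integration by parts, $\sigma^{-s}\mathbb E[\mathrm{He}_s(u^\top q)y]$ is the expected $s$th derivative at $z=0$ of

$$y(q+zu/\sigma)=\frac{\sum_j\alpha_j(q)e^{zt_j}v_j}{\sum_j\alpha_j(q)e^{zt_j}}.$$

That derivative equals

$$\sum_{b=0}^s\binom sb\Big(\sum_j\alpha_jt_j^bv_j\Big)\pi_{s-b},$$

where $\pi_b$ is the $b$th derivative of the reciprocal denominator. Put $\nu_b=\sum_j\alpha_j|t_j|^b$. We have $\pi_0=1$. Each $\pi_b$ is a fixed linear combination of products of moments of total degree $b$, so Hölder's inequality gives $|\pi_b|\le C\nu_b$.

Let $W=\max_je^{q^\top k_j}\ge1$, so that $\alpha_j\le W/n$. For $b\le\ell+1$, (8) and (15) imply

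$$\nu_b\le C\sqrt{W/d}\ \ (b\ge1),\qquad \nu_b\le CW/n\ \ (b\ge\ell/2),\qquad \|y\|\le\|V\|_2\|\alpha\|\le C\sqrt{W/d}.$$

One of $b$ and $s-b$ is at least $\ell/2$. Thus every term with $b<s$ has norm at most $CW^2/(n\sqrt d)$. For $b=0$, this uses the bound on $\|y\|$.

It remains to evaluate the term $b=s$. By (K), both $\mathbb Ee^{q^\top k_j}$ and $\mathbb EZ/n$ equal $e^{\sigma^2/2}+O(\mu)$. Also $\operatorname{Var}(Z/n)\le C\mu$ and $Z/n\ge1$. Cauchy–Schwarz gives $n\,\mathbb E\alpha_j=1+O(\sqrt\mu)$. Summing with (15) proves (16).

### C.2 UNIFORM ESTIMATION

Let $\Sigma=\operatorname{Cov}(n\alpha)$. Its trace is at most $Cn$. In the notation of Appendix B.2, the gradient of $n\,x^\top\alpha$ is $nK^\top H_0x$, whose norm is at most $W\|K\|_2\|x\|$. The Poincaré inequality gives $\|\Sigma\|_2\lesssim n/d$. By the Gaussian matrix bound, with high probability,

$$\|\operatorname{Cov}(ny)\|_2=\|\Sigma^{1/2}V\|_2^2\lesssim n/d.\tag{17}$$

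Condition on a block satisfying (8) and (17), and pair the records. For unit vectors $u\in\mathbb R^d$ and $x\in\mathbb R^p$, consider

$$n\,x^\top\big(y(q)-y(q')\big)\,\Psi_u(q).$$

Its mean is $n\,x^\top\mathbb E[\Psi_uy]$, because $\mathbb E\Psi_u=0$. Its variance is $\lesssim n/d$. This follows from (17), since $|\Psi_u|\lesssim1$ outside an event of negligible probability and $\|y\|\le2$ everywhere.

Split the $M$ pairs into $J=\lceil C_2d\log n\rceil$ equal groups, discarding any remainder. By Chebyshev's inequality, a group average has error

$$\lesssim\sqrt{(n/d)\,J/M}\lesssim n^{-\gamma/2}$$

with probability at least $0.9$. With probability at least $0.9$, the group average of $|\Psi_u|$ is at most $C$. In that case, record errors change the group statistic by at most $Cn\epsilon\le Cn^{-\gamma}$. By Hoeffding's inequality, the median of the observed group averages has error $\lesssim n^{-\gamma/2}$, except with probability $e^{-cJ}$.

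Take $1/n$-nets of both spheres, each of size $n^{O(d)}$. For large $C_2$, a union bound covers all net pairs $(u,x)$. Let $\widehat F(u)$ be the largest median over $x$, and set $\delta=n^{-\beta/2}$. Together with (16), we obtain, with high probability,

$$\big|\widehat F(u)-\|F(u)\|\big|\le\delta\qquad\text{for every net point }u.$$

### C.3 SELECTING THE POINTERS

Accept a net point if $\widehat F(u)\ge2-\sqrt\delta$. By (8) and (15),

$$\|F(u)\|\le(1+C\delta)\max_j|1+t_j| .$$

An accepted point therefore has $t_j\ge1-C\sqrt\delta$ for some $j$. It lies within $C\delta^{1/4}$ of $k_j/\sigma$.

Conversely, the net point nearest to $k_j/\|k_j\|$ has $t_j=1+O(\mu)$. By (15), the other terms of $F$ sum to $O(\mu)$. Hence $\|F(u)\|=2+O(\delta)$, and this point is accepted.

The accepted points thus form exactly $n$ clusters of diameter $o(1)$, at mutual distance $\sqrt2+o(1)$. A maximal $1$-separated subset contains one point from each cluster. After relabeling, these points satisfy (3) with $A$ replaced by $A'=\max\{A,9/\beta,2/\sigma\}$. All other assumptions remain valid for $A'$.

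The pointers are independent of the unused columns and queries, so Appendix B applies. Perform this search separately in each of the two runs of Appendix B.4, using a block from the half that estimates the Keys. Each run recovers every Key to error $\lesssim n\epsilon\le n^{-\gamma}$. Distinct Keys are at least $\sigma$ apart, so nearest-neighbor matching aligns the two row orders. The searches take time $n^{O(d)}$. This proves Theorem 3(b). □
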